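# Oscillation and Multiple Fixed Points in Iterative Markovian Fitting with Non-Markov Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge Matching turns a coupling of two distributions into a diffusion transporting one to the other, and Iterative Markovian Fitting (IMF) repeats this step on the resulting coupling. With Brownian bridges, the iterates converge under standard assumptions to the Schrödinger Bridge. The same iteration can be run with general Gaussian bridges of mean $a_tx_0+b_tx_1$ and variance $c_t^2$. These come from a Markov process only when $c_t^2$ is proportional to $a_tb_t$. We show that, among schedules satisfying a bi-Lipschitz condition, this proportionality is necessary for a general convergence theorem. For every other such schedule, however close to Brownian, and every dimension $d\ge7$, we construct smooth compactly supported marginals on which exact IMF, started from the independent coupling, alternates forever between two opposite matchings. For a second pair of marginals, IMF has two almost mutually singular fixed points. The proof identifies the limit of the Markovian projection between well-separated atoms as a reaction network, in which a non-Markov schedule breaks detailed balance.

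## 1 Introduction

Many transport methods in machine learning join pairs of samples by random paths and fit a Markov diffusion to the mixture of these paths. Shi et al. (2023) and Peluchetti (2023) found that iterating this operation computes an entropy-regularized optimal transport plan. When the paths are bridges of a Markov reference process, and under regularity assumptions, their Iterative Markovian Fitting (IMF) has the Schrödinger Bridge as its only fixed point and converges to it (Shi et al., 2023, Theorem 8).

A single step of Bridge Matching does not need a Markov reference. In the stochastic interpolants of Albergo et al. (2023), the two weights of the mean and the noise level are chosen separately. Shi et al. (2023, Appendix B.1) note that Markov references account for only two of these three functions, and suggest that their method extends to the whole family. The algorithm does extend, and it still preserves both marginals. Whether it converges is a separate question, since the entropy identity behind their proof uses the Markov property.

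We show that the convergence theorem extends to no regular non-Markov schedule. The argument has three parts. First, we compute the leading-order effect of one exact Markovian projection on a coupling of well-separated atoms. Pairs of atoms swap partners, and each swap has an effective temperature set by the schedule. Second, we prove that every regular non-Markov schedule produces two different temperatures. Third, we use this difference to drive an oscillator and a switch inside the IMF iteration. Table 1 summarizes the outcome.

| Admissible schedule | Temperatures | IMF for smooth compactly supported marginals, $d\ge7$ |
|---|---|---|
| $c_t^2\propto a_tb_t$ | one | converges from the independent coupling (known) |
| any other | at least two | can oscillate forever; can have two fixed points (Theorem 3) |

*Table 1: The two cases. Admissibility is the condition in Definition 1.*

**Notations.** We write $\gamma_s$ for the density of $\mathrm N(0,s\,\mathrm{Id})$, $\mathbf W$ for a standard Brownian motion, and $e_j$ for the standard basis vectors. A coupling of finitely supported measures is identified with a matrix, whose rows are source atoms and whose columns are target atoms. The symbols $\lesssim$ and $\asymp$ hide positive constants, whose dependence is specified in each proof.

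## 2 Bridge Matching with General Schedules

### 2.1 Gaussian Bridges

A *schedule* is a triple $(a,b,c)$ of functions on $[0,1)$ which equals $(1,0,0)$ at $t=0$ and tends to $(0,1,0)$ as $t\to1$, with $a>0$ and $a,b,c^2$ of class $\mathrm C^1$. Let $s(t)=c_t^2/a_t^2$. When $s'>0$, the bridge from $x_0$ to $x_1$ is $\mathbf X_t=a_tx_0+b_tx_1+a_t\mathbf W_{s(t)}$. It solves
$$
\mathrm d\mathbf X_t=\{(a_t'/a_t)\mathbf X_t+a_t(b_t/a_t)'x_1\}\,\mathrm dt+a_t\sqrt{s'(t)}\,\mathrm d\mathbf B_t
$$
for a Brownian motion $\mathbf B$. This is the three-function family of Shi et al. (2023, Appendix B.1).

**Definition 1.** A schedule is *admissible* if $s'>0$, $s(t)\to\infty$ as $t\to1$, and the function $k$ defined by $k(s(t))=b_t/a_t$ satisfies $\lambda\le k'\le1/\lambda$ for some $\lambda>0$. It is *Markov* if $k$ is linear, that is, if $c_t^2=\sigma^2a_tb_t$ for some $\sigma>0$.

After dividing by $a_t$ and using $s$ as time, the bridge becomes
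$$
\mathbf Y_s=x_0+k(s)x_1+\mathbf W_s,\qquad s\ge0. \tag{1}
$$
From now on the schedule enters only through $k$. We set $\beta(s)=k(s)/s\in[\lambda,1/\lambda]$.

The Brownian bridge with volatility $\sigma$ has $k(s)=s/\sigma^2$. If instead $\beta(s)\ne\beta(u)$ for some $s<u$, then the law of $\mathbf Y_s$ given $(\mathbf Y_0,\mathbf Y_u)$ depends on $x_1$. This cannot happen for the bridges of a Markov process.

Two admissible non-Markov examples are the following.

- $a_t=1-t$, $b_t=t$, $c_t^2=t(1-t)(1+\delta t)$, for any $\delta>0$. Here $1/k'\in[1,1+\delta]$.
- $a_t=\cos\frac{\pi t}2$, $b_t=\sin\frac{\pi t}2$, $c_t^2=t(1-t)$. Here $1/k'=\frac2\pi[1-2t+\pi t(1-t)\tan\frac{\pi t}2]$, which is positive and tends to $2/\pi$ at both ends.

### 2.2 Iterative Markovian Fitting

Let $\Pi$ be a coupling of compactly supported measures $\pi_0,\pi_1$ on $\mathbb R^d$. Draw the endpoints $(\mathbf X_0,\mathbf X_1)$ of (1) from $\Pi$, independently of $\mathbf W$. The Markovian projection of $\mathbf Y$ is
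$$
\mathrm d\mathbf Z_s=k'(s)\hat y_s(\mathbf Z_s)\,\mathrm ds+\mathrm d\mathbf W_s,\qquad \mathbf Z_0\sim\pi_0,\qquad \hat y_s(z)=\mathbb E[\mathbf X_1\mid\mathbf Y_s=z]. \tag{2}
$$
The drift is bounded, so (2) has a unique weak solution. By the mimicking theorem (Gyöngy, 1986; Brunick and Shreve, 2013), $\mathbf Z_s$ and $\mathbf Y_s$ have the same law for each $s$. One IMF iteration is the map
$$
\Phi(\Pi)=\mathrm{Law}(\mathbf Z_0,\mathbf Z_\infty),\qquad \mathbf Z_\infty=\lim_{s\to\infty}\mathbf Z_s/k(s).
$$

**Lemma 2.** *For an admissible schedule, $\mathbf Z_\infty$ exists almost surely and $\Phi(\Pi)$ is a coupling of $\pi_0,\pi_1$. The map $\Phi$ is weakly continuous on the probability measures supported in any fixed ball.*

The time reversal of (2) has drift $-k'\hat y_s+\nabla\log\rho_s$, where $\rho_s$ is the density of $\mathbf Y_s$. This is the conditional mean of the backward drift of (1). With exact regression, alternating forward and backward projections therefore gives the same iterates $\Phi^n(\Pi)$.

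Our main result follows. Given disjoint closed balls $\mathsf X_+,\mathsf X_-$ and disjoint closed balls $\mathsf Y_+,\mathsf Y_-$, define the two *opposite matchings*
$$
\mathsf E=(\mathsf X_+\times\mathsf Y_+)\cup(\mathsf X_-\times\mathsf Y_-),\qquad
\mathsf E'=(\mathsf X_+\times\mathsf Y_-)\cup(\mathsf X_-\times\mathsf Y_+).
$$

**Theorem 3.** *Fix an admissible non-Markov schedule, $d\ge7$ and $\varepsilon\in(0,1/2)$. For each statement below, there exist $\pi_0,\pi_1$ on $\mathbb R^d$ with $\mathrm C^\infty$ compactly supported densities, and opposite matchings $\mathsf E,\mathsf E'$, for which it holds.*

*(a) The iterates $\Pi^n=\Phi^n(\pi_0\otimes\pi_1)$ satisfy $\Pi^n(\mathsf E)\ge1-\varepsilon$ for infinitely many $n$, and $\Pi^n(\mathsf E')\ge1-\varepsilon$ for infinitely many $n$.*

*(b) There are couplings $\Pi,\Pi'$ of $\pi_0,\pi_1$, both fixed by $\Phi$, with $\Pi(\mathsf E)\ge1-\varepsilon$ and $\Pi'(\mathsf E')\ge1-\varepsilon$.*

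For a Markov schedule, $\Phi$ is the Brownian IMF map. In that case, if the marginals have bounded supports and densities of finite entropy, the iterates from the independent coupling converge weakly to the static Schrödinger Bridge (Kholkin et al., 2024, Theorem 3.3). Since $\mathsf E$ and $\mathsf E'$ are disjoint closed sets, we obtain a characterization.

**Corollary 4.** *Let $d\ge7$. An admissible schedule is Markov if and only if $\Phi^n(\pi_0\otimes\pi_1)$ converges weakly for all $\pi_0,\pi_1$ on $\mathbb R^d$ with $\mathrm C^\infty$ compactly supported densities.*

## 3 Markovian Projection Between Separated Atoms

### 3.1 Exchange Rates

Fix finitely many distinct points $\xi_i\in\mathbb R^2$ and vectors $\zeta_i\in\mathbb R^m$. For a large parameter $N$, place the source and target atoms at
$$
x_i=(\sqrt N\,\xi_i,\ \zeta_i/\sqrt N),\qquad y_j=(0,\ \sqrt N\,e_j), \tag{3}
$$
padded with zeros if $d>m+2$. Distances are of order $\sqrt N$, while $x_i\cdot y_j=\zeta_{ij}$ stays fixed. Let $\Phi_N$ be the action of $\Phi$ on probability matrices $p=(p_{ij})$. For $A>0$, define
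$$
h_A(s)=\frac{A+2k(s)^2}{8s},\qquad \eta_N(A)=\int_0^\infty e^{-Nh_A(s)}\,\mathrm ds .
$$
Since $N^{-1}\log\eta_N(A)\to-\min h_A$, we have $\eta_N(A)\to0$, and $\eta_N(A')=o(\eta_N(A))$ whenever $A'>A$.

We call $A$ *regular* if $h_A$ has a unique minimizer $s_A$, and then write $\beta_A=\beta(s_A)$. We call two rows $i,i'$ *unobstructed* if the closed disc with diameter $[\xi_i,\xi_{i'}]$ contains no other point $\xi_{i''}$. When $A=|\xi_i-\xi_{i'}|^2$ is regular, set
$$
F^{jl}_{ii'}(p)=\sqrt{p_{ij}p_{i'l}}\ \exp\!\big[-\tfrac14\beta_A(\zeta_{ij}+\zeta_{i'l}-\zeta_{il}-\zeta_{i'j})\big]. \tag{4}
$$

**Proposition 5.** *Let the schedule be admissible. For $p$ with positive entries,*
$$
\Phi_N(p)_{ij}=p_{ij}-\sum_{i'\ne i}T^j_{ii'}(p),\qquad T^j_{ii'}=-T^j_{i'i}.
$$
*With $A=|\xi_i-\xi_{i'}|^2$, the following hold as $N\to\infty$, uniformly on compact sets of positive matrices.*

*(i) $T^j_{ii'}=O(\eta_N(A))$.*

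*(ii) If $A$ is regular and $i,i'$ are unobstructed, then*
$$
T^j_{ii'}/\eta_N(A)\to\sum_{l\ne j}\Psi_A(F^{jl}_{ii'},F^{lj}_{ii'}),
$$
*and each term of the sum is continuous in $p$.*

*The function $\Psi_A$ depends only on $k$ and $A$. It satisfies $\Psi_A(F,B)=-\Psi_A(B,F)$ and, for some $c_1,c_2>0$,*
$$
c_1(F-B)\le\Psi_A(F,B)\le c_2F\big(1+\log(F/B)\big),\qquad F\ge B>0. \tag{5}
$$

To leading order, IMF thus performs the swaps $(i,j)+(i',l)\rightleftharpoons(i,l)+(i',j)$. A swap is at rest exactly when
$$
\frac{p_{ij}p_{i'l}}{p_{il}p_{i'j}}=\exp\big[\beta_A(x_i-x_{i'})\cdot(y_j-y_l)\big].
$$
This is the optimality condition of entropic transport at inverse temperature $\beta_A$.

### 3.2 Two Temperatures

For a Markov schedule all swaps share one temperature, so they can all be at rest together. Every other schedule gives different temperatures to swaps of different lengths.

**Lemma 6.** *For an admissible non-Markov schedule, there are regular values $A_0<A_1$ such that $r=\beta_{A_1}/\beta_{A_0}$ lies in $(0,2)\setminus\{1\}$.*

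## 4 Oscillating and Bistable Marginals

Fix $A_0,A_1$ from Lemma 6, and write $\beta_0=\beta_{A_0}$, $\eta_0=\eta_N(A_0)$ and $\eta_1=\eta_N(A_1)$. Swaps of squared length $A_0$ are much faster than those of squared length $A_1$. They will hold two groups of rows near equilibrium at one temperature. The slow swaps, at the other temperature, will pump mass between the groups. The construction has a small parameter $\theta$, which is fixed before $N$.

**Columns.** We take $m=5$ for Theorem 3(a) and $m=4$ for Theorem 3(b). Two columns are labelled $+$ and $-$. The others are *signals*, labelled $1,\dots,m-2$ with indices read modulo $m-2$. The column masses are $\nu_1=\theta^{1/2}$, $\nu_j=\theta^{1/5}$ for the other signals, and $\nu_+=\nu_-$ for the remainder.

**Conversions.** We want a probability vector $g$ over the columns to evolve by the $M=3(m-2)+2$ conversions in Table 2. Each signal inhibits the production of the next. Signals 1 and 2 decide whether most of the mass sits in $+$ or in $-$.

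| Conversion | Rate |
|---|---|
| $\pm\to j$, for each sign and each signal $j$ | $\sqrt{g_\pm/(\theta+\theta^{-1}g_j+\theta^{-4}g_{j-1})}$ |
| $j\to+$, for each signal $j$ | $\sqrt{g_j/(\theta^5+g_j)}$ |
| $+\to-$ | $\theta^{-1}\sqrt{g_+/(\theta^5+g_1)}$ |
| $-\to+$ | $\theta^{-1}\sqrt{g_-/(\theta^5+g_2)}$ |

*Table 2: The conversions to be realized.*

**Rows.** The points $\xi_i$ form a ladder with one rung per conversion.

- The *lower rail* has a hub at $(0,0)$ and sites at $(i\sqrt{A_0},0)$ for $1\le i\le M$.
- The *upper rail* has sites at $(i\sqrt{A_0},\sqrt{A_1})$ for $1\le i\le M$, and a hub at $((M+1)\sqrt{A_0},\sqrt{A_1})$.

Neighbours on a rail are unobstructed, and all other pairs have squared distance greater than $A_0$. Rungs are unobstructed, and all other pairs joining the two rails have squared distance greater than $A_1$.

The row masses $\mu_i$ give the lower rail total mass $\alpha=(1-\varepsilon)/2$. Its composition is
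$$
g(p)_j=\frac1\alpha\sum_{i\in\text{lower rail}}p_{ij}.
$$
For an exponent $Q$ to be chosen, let $\mathcal G$ be the convex set of probability vectors with $g_j\ge\theta^Q$ for all $j$ and $g_j\le\frac32\nu_j$ for all signals. For small $\theta$, every $g\in\mathcal G$ satisfies
$$
\nu_j-\alpha g_j\ge\varepsilon\nu_j/4\quad\text{for all }j. \tag{6}
$$

**Slow dynamics.** Let $\mathcal F(p)=\sum_{ij}p_{ij}(\log p_{ij}-\beta_0\zeta_{ij})$. For $g\in\mathcal G$, let $p^\star(g)$ minimize $\mathcal F$ among couplings of $\mu,\nu$ with $g(p)=g$, and let $\mathcal F^\star(g)$ be the minimum.

By strict convexity and the Lagrange conditions, $p^\star(g)$ is the only such coupling which has, on each rail, the form $e^{\beta_0\zeta_{ij}}$ times positive row and column factors. The function $\mathcal F^\star$ is convex and finite on a relative neighbourhood of $\mathcal G$, so it is Lipschitz on $\mathcal G$. Uniqueness of the minimizer then makes $p^\star$ continuous.

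For a scale $\omega>0$, the net effect of the rungs on the lower rail is
$$
\varphi_j(p)=-\frac1\omega\sum_{\text{rungs }(i,i')}\ \sum_{l\ne j}\Psi_{A_1}\big(F^{jl}_{ii'}(p),F^{lj}_{ii'}(p)\big),
$$
where $i$ is the lower site. We need only a few inequalities for this field. Say that a vector $v\in\mathbb R^m$ *obeys the rules at $g$* if the following hold, where $j$ ranges over the signals in (R1)–(R3).

- **(R1)** $v_j>-\theta^{-0.1}$.
- **(R2)** $v_j<-\theta^{0.1}$ if $g_j\ge\theta^{1/2}$, and also if $g_j\ge\theta^5$ and $g_{j-1}\ge\theta^3$.
- **(R3)** $v_j>\theta^{-0.4}$ if $g_j\le\theta^2$ and $g_{j-1}\le\theta^5$.
- **(R4)** $v_+<-\theta^{-2.9}$ if $g_1\le\theta^5$, $g_2\ge\theta^3$ and $g_+\ge\theta$. The same holds after exchanging $1\leftrightarrow2$ and $+\leftrightarrow-$.
- **(R5)** $v_l>0$ for every column $l$ with $g_l\le2\theta^Q$.

**Proposition 7.** *There is $Q\ge6$ such that, for all small $\theta$, one can choose $\zeta$, $\omega$ and positive site masses of total at most $\theta$ so that $\varphi(p^\star(g))$ obeys the rules at every $g\in\mathcal G$.*

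The next result transfers the rules to the iteration. It allows a small error per step, which we use to replace atoms by smooth densities. Call a sequence $(p^n)$ of couplings of $\mu,\nu$ an *approximate orbit* if $\|p^{n+1}-\Phi_N(p^n)\|\le\eta_1/N$ for all $n$. Let
$$
H(p)=\mathcal F(p)-\mathcal F^\star(g(p)),\qquad \mathcal K=\{p:\ g(p)\in\mathcal G,\ H(p)\le\bar H\},\qquad \Delta=\omega\eta_1/\alpha .
$$

**Proposition 8.** *Fix the data of Proposition 7. There is $\bar H>0$ such that, for all large $N$, every approximate orbit has the following properties.*

*(i) If $p^0\in\mathcal K$, then $p^n\in\mathcal K$ for all $n$. The piecewise linear curve with $g(n\Delta)=g(p^n)$ has a derivative obeying the rules at $g(t)$ for almost every $t$.*

*(ii) If $p^0=\mu\otimes\nu$, then some $p^n$ lies in $\mathcal K$ and satisfies $\nu_j/2\le g(p^n)_j\le2\nu_j$ for all $j$.*

Finally, the rules force the behaviour we want.

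**Lemma 9.** *Let $\theta$ be small, and let $g:[0,\infty)\to\mathcal G$ be a Lipschitz curve whose derivative obeys the rules almost everywhere.*

*(a) Let $m=5$ and $\nu_j/2\le g_j(0)\le2\nu_j$ for all $j$. Then each of the inequalities $g_+\le\theta$ and $g_-\le\theta$ holds on arbitrarily late intervals of length $\theta^{2.1}/4$.*

*(b) Let $m=4$. Then the curve cannot leave either of the sets*
$$
\mathcal B=\{g\in\mathcal G:\ g_2\le\theta^5,\ g_1\ge\theta^2,\ g_-\le\theta\},\qquad
\mathcal B'=\{g\in\mathcal G:\ g_1\le\theta^5,\ g_2\ge\theta^2,\ g_+\le\theta\}.
$$

The two hubs and the columns $\pm$ carry nearly all the mass. The conditions $g_-\le\theta$ and $g_+\le\theta$ therefore correspond to the two matchings in Theorem 3.

## 5 Related Work

**Convergence of IMF.** After Shi et al. (2023) and Peluchetti (2023), Kholkin et al. (2024) treated the bidirectional iteration from general starting points, for bounded supports and in several Gaussian settings. Gentiloni Silveri et al. (2025) obtained exponential rates for strongly or weakly log-concave marginals and large horizons. Sokolov and Korotin (2025) obtained exponential rates on finite spaces. All these results use a Markov reference, and Corollary 4 shows that this hypothesis cannot be relaxed within the admissible schedules if general marginals are allowed.

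**Negative results.** The closest earlier work is Hertrich et al. (2025). They use separated supports to construct non-optimal fixed points of the deterministic, gradient-constrained rectification of Liu (2022). They also give numerical evidence that Brownian IMF is slow on these examples. Their fixed points exist because deterministic paths never meet. Our bridges have positive densities at all interior times, and the failure of convergence is sustained by mass that keeps being exchanged.

**Other bridges.** Liu et al. (2024) and Noble et al. (2026) use Gaussian interpolants to approximate intractable bridges inside iterations of IMF type. Their interpolants are refitted during the iteration, so Theorem 3 does not apply to them directly.

**Reaction networks and metastability.** The rings of three and two mutually inhibiting species are the repressilator of Elowitz and Leibler (2000) and the toggle switch of Gardner et al. (2000). That unequal temperatures can drive a current goes back to Büttiker (1987) and Landauer (1988). Free energy is the classical Lyapunov function of balanced networks (Horn and Jackson, 1972). The boundary-layer analysis in Proposition 5 is in the spirit of Eyring–Kramers asymptotics (Bovier et al., 2004). Our contribution is to derive such a network from the Markovian projection, and to realize both circuits for every admissible non-Markov schedule.

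## 6 Discussion

The third function in a Gaussian schedule is a free choice for one step of Bridge Matching. Once the step is iterated, a convergence guarantee for general marginals forces $c_t^2\propto a_tb_t$ among admissible schedules. Changing the objective does not help. By Theorem 3(a), a non-Markov schedule cannot be viewed as a generally convergent solver for some other transport problem.

The result has limitations. The marginals depend on the schedule and have widely separated modes. The time between switches is exponentially large in $N$, and we do not claim that it is visible in a typical training run. We have not determined what happens in low dimension, for log-concave marginals, or for schedules that are not admissible.

## Outline of the Appendix

Appendix A proves the general facts about the projection: Lemma 2, Proposition 5 and Lemma 6. Appendix B analyses the ladder and completes the proof of Theorem 3.

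## A Proofs for the Markovian Projection

### A.1 Proof of Lemma 2

Constants depend on $\lambda$, $d$ and the radius of a ball supporting $\Pi$. We have
$$
\mathrm d(\mathbf Z_s/k)=(k'/k)\big(\hat y_s(\mathbf Z_s)-\mathbf Z_s/k\big)\,\mathrm ds+\mathrm d\mathbf W_s/k .
$$
Since $\mathbf Z_s$ has the law of $\mathbf Y_s$, Jensen's inequality gives, for $s\ge1$,
$$
\mathbb E|\hat y_s(\mathbf Z_s)-\mathbf Z_s/k|\le\mathbb E|\mathbf X_1-\mathbf Y_s/k|\lesssim s^{-1/2}.
$$
Also $k'/k\lesssim1/s$ and $\int_s^\infty k^{-2}\lesssim1/s$. Hence $\mathbf Z_s/k(s)$ converges almost surely, and
$$
\mathbb E|\mathbf Z_\infty-\mathbf Z_s/k(s)|\lesssim s^{-1/2}. \tag{7}
$$
The limit has law $\pi_1$, because $\mathbf Y_s/k(s)\to\mathbf X_1$.

For each $s>0$, $\hat y_s(z)$ is a ratio of Gaussian integrals against $\Pi$, so it is jointly continuous in $(\Pi,z)$. On a finite time interval, consider the Girsanov density of (2) started at $x$, relative to $x+\mathbf W$. It is continuous in probability in $(\Pi,x)$ and bounded in $\mathrm L^2$, hence continuous in $\mathrm L^1$. Thus $\mathrm{Law}(\mathbf Z_0,\mathbf Z_s)$ is weakly continuous in $\Pi$. The uniform estimate (7) gives continuity of $\Phi$. ∎

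### A.2 Proof of Proposition 5

Constants may depend on $k,\xi,\zeta$ and a compact set of positive matrices, but not on $N$, $s$ or $z$.

**Step 1: an exact formula.** Set
$$
q_{ij}(s,z)=p_{ij}\gamma_s(z-x_i-k(s)y_j),\qquad \rho=\sum_{ij}q_{ij},\qquad P_j=\frac1\rho\sum_iq_{ij},
$$
so that $\hat y=\sum_jP_jy_j$. Let $u_j(s,z)$ be the probability that $\mathbf Z_\infty=y_j$ when (2) is started from $z$ at time $s$. The limit $\mathbf Z_\infty$ exists and is a target atom from every such start, because $\mathbf Z_{s+1}$ then has a density and $\rho(s+1,\cdot)>0$.

On compact subintervals of $(0,\infty)$, the drift is continuous in time and has bounded spatial derivatives of all orders. So $u_j$ is a classical solution of the backward Kolmogorov equation of (2), with bounded derivatives there. Put $I(s)=\mathbb E[1_{\{\mathbf X_0=x_i\}}u_j(s,\mathbf Y_s)]$. Itô's formula gives
$$
I'(s)=k'(s)\int\sum_lq_{il}\,(y_l-\hat y)\cdot\nabla u_j\,\mathrm dz .
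$$

As $s\to0$, the laws of $\mathbf Y_s$ and $\mathbf Z_s$ started at $x_i$ approach each other in total variation, since both processes have bounded drift. Hence $I(0+)=\Phi_N(p)_{ij}$.

Let $\chi_s(z)$ be the indicator that $y_j$ is the target atom nearest to $z/k(s)$. As $s\to\infty$, both $u_j(s,\mathbf Z_s)$ and $\chi_s(\mathbf Z_s)$ tend to $1_{\{\mathbf Z_\infty=y_j\}}$ in $\mathrm L^1$. Equality of the marginals gives $\mathbb E|u_j(s,\mathbf Y_s)-\chi_s(\mathbf Y_s)|\to0$. Hence $I(\infty)=p_{ij}$.

Expanding $\hat y$ and summing over unordered pairs of columns,
$$
\sum_lq_{il}(y_l-\hat y)=\sum_{i'\ne i}\sum_{\{l,l'\}}D^{ll'}_{ii'}\,(y_l-y_{l'}),\qquad D^{ll'}_{ii'}=\frac{q_{il}q_{i'l'}-q_{il'}q_{i'l}}\rho .
$$
After integrating by parts in $z$, the stated decomposition holds with $T^j_{ii'}=\sum_{\{l,l'\}}T^{j;ll'}_{ii'}$ and
$$
T^{j;ll'}_{ii'}=-\int_0^\infty k'(s)\int u_j\,(y_l-y_{l'})\cdot\nabla D^{ll'}_{ii'}\,\mathrm dz\,\mathrm ds. \tag{8}
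$$
This is antisymmetric in $i,i'$. Step 2 shows that it converges absolutely for large $N$.

**Step 2: local coordinates and proof of (i).** Fix $i,i',l,l'$ and drop these indices from $D$. Write $\delta x=x_i-x_{i'}$, $\delta y=y_l-y_{l'}$ and $E=\delta x\cdot\delta y$. Then $E$ does not depend on $N$, $|\delta y|^2=2N$, and $NA\le|\delta x|^2\le NA+O(1/N)$. Define
$$
\bar z(s)=\tfrac12(x_i+x_{i'})+\tfrac{k(s)}2(y_l+y_{l'}),\qquad v=z-\bar z(s),
$$
$$
U=\frac{\delta x\cdot v}{2s},\qquad V=\frac{k\,\delta y\cdot v}{2s},\qquad \Theta=\frac{|\delta x|^2+k^2|\delta y|^2}{8s}\ge Nh_A(s).
$$
Label the rows $i,i'$ by $a=+1,-1$ and the columns $l,l'$ by $b=+1,-1$. Expanding the Gaussian gives
$$
q_{ab}=\gamma_s(v)\,e^{-\Theta}\,p_{ab}\,e^{-ab\beta(s)E/4}\,e^{aU+bV}.
$$
Define $\tilde S$ by $\rho=\gamma_s(v)e^{-\Theta}\tilde S$. Then
$$
D=\gamma_s(v)e^{-\Theta}\,\frac{F_s^2-B_s^2}{\tilde S},\qquad F_s=\sqrt{p_{il}p_{i'l'}}\,e^{-\beta(s)E/4},\qquad B_s=\sqrt{p_{il'}p_{i'l}}\,e^{\beta(s)E/4}. \tag{9}
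$$
The four displayed terms give $\tilde S\gtrsim e^{|U|+|V|}$. Direct differentiation gives
$$
\delta y\cdot\nabla\log\tilde S=N\beta(s)(P_l-P_{l'})+O(1/s),\qquad \delta y\cdot\nabla\log\gamma_s(v)=-2V/k(s). \tag{10}
$$

Under $\gamma_s(v)\,\mathrm dv$, the pair $(U,V)$ is a centred Gaussian whose density has maximum
$$
\frac{2+o(1)}{\pi N\beta(s)\sqrt{2A}}, \tag{11}
$$
uniformly in $s$. Combining these estimates,
$$
\int|\delta y\cdot\nabla D|\,\mathrm dz\lesssim\Big(1+\frac1{Ns}\Big)e^{-Nh_A(s)}. \tag{12}
$$
The function $(1+1/s)e^{-h_A(s)}$ is integrable. So the integral of (12) outside any neighbourhood of the minimizers of $h_A$ is exponentially smaller than $\eta_N(A)$. This proves (i).

**Step 3: the function $\Psi_A$.** Let $A$ be regular. For $F,B>0$, put
$$
S(U,V)=2F\cosh(U+V)+2B\cosh(U-V).
$$
Then $\partial_V\log S=\tanh(V+\phi(U))$, where $\phi$ is Lipschitz and $|\phi(U)|\le\min\{|U|,\frac12|\log(F/B)|\}$. Consider the planar diffusion
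$$
\mathrm dU_\tau=\frac{\sqrt A}{2s_A}\,\mathrm dW^1_\tau,\qquad
\mathrm dV_\tau=\frac{\beta_Ak'(s_A)}2\,\partial_V\log S\,\mathrm d\tau+\frac{\beta_A}{\sqrt2}\,\mathrm dW^2_\tau. \tag{13}
$$
For large $|V|$, the drift points outward and is bounded away from zero, uniformly in $U$. Hence $V_\tau$ tends almost surely to $+\infty$ or to $-\infty$.

Let $w(U,V)$ be the probability of the first outcome, starting from $(U,V)$. Conditioning on $W^1$ and comparing scalar equations shows that $w(U,\cdot)$ is nondecreasing, with limits $0$ and $1$. Define
$$
J=-\iint w\,\partial_V(1/S)\,\mathrm dU\,\mathrm dV=\int\!\mathrm dU\!\int\frac{w(U,\mathrm dV)}{S(U,V)},\qquad
\Psi_A(F,B)=\frac{2k'(s_A)}{\pi\sqrt{2A}}\,(F^2-B^2)\,J .
$$
The reflection $U\mapsto-U$ shows that $J$ is symmetric in $F,B$, so $\Psi_A$ is antisymmetric.

Let $F\ge B$. Since $S\ge\max\{F,Be^{|U|}\}$, we have $J\le2(1+\log(F/B))/F$.

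For a lower bound, note that while $V-|U|\ge1$ the drift of $V$ is at least $\frac12\beta_Ak'(s_A)\tanh1$. Brownian motion grows sublinearly. So there is $L$, independent of $F$ and $B$, with $w(U,L)\ge3/4$ for $|U|\le1$. Symmetrically, $w(U,-L)\le1/4$. On $|U|\le1$, $|V|\le L$ we have $S\le4Fe^{L+1}$. Therefore $J\ge e^{-L-1}/(4F)$, and (5) follows.

**Step 4: the limit of $u_j$.** Assume that $i,i'$ are unobstructed. Take sequences $N\to\infty$, $p_N\to p$ positive and $s_N\to s_A$. Take starting points for which $v$ is bounded and $(U,V)$ converges. Let $F,B$ be the limits of $F_s,B_s$.

Every other row is strictly farther from $\frac12(\xi_i+\xi_{i'})$ than $\xi_i$ is. Every other $e_{j'}$ is strictly farther from $\frac12(e_l+e_{l'})$ than $e_l$ is. So for bounded $v$, all terms of $\tilde S$ except the four of Step 2 are exponentially small in $N$. These four converge to $S$ after a fixed translation of $(U,V)$, which we make from now on. In particular, $P_l-P_{l'}\to\partial_V\log S$.

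Run (2) at times $s_N+\tau/N$, with $\tau\le\tau_0$ and $\tau_0$ fixed. The vector $\mathbf Z-\bar z$ moves by $O(N^{-1/2})$ in probability, so the preceding approximation remains valid. In the time $\tau$:

- $\delta x\cdot(\mathbf Z-\bar z)$ has drift $O(1/N)$ and variance rate $A+o(1)$;
- $\delta y\cdot(\mathbf Z-\bar z)$ has drift $k'(P_l-P_{l'})$ and variance rate $2$;
- their covariation rate is $E/N$.

The limiting drift is Lipschitz, so $(U,V)$ converges in law on $[0,\tau_0]$ to (13).

It remains to control later times. For $j'\ne l$, let $R^{j'}=(y_l-y_{j'})\cdot\mathbf Z$. All $|y_j|$ are equal, so $P_{j'}/P_l\lesssim e^{-\beta(s)R^{j'}}$ at every time and position. There is therefore $L_0$, independent of $N$, such that $P_l\ge3/4$ whenever all $R^{j'}\ge L_0$. In that region, each $R^{j'}$ has drift $Nk'(P_l-P_{j'})\ge\lambda N/2$ and variance rate $2N$.

Suppose all $R^{j'}$ start above $L_0+L_1$. By the exponential martingale inequality, they stay above $L_0$ forever with probability at least $1-me^{-\lambda L_1/2}$. On that event they grow linearly, which forces $\mathbf Z_\infty=y_l$.

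At time $\tau_0$ we have $R^{l'}=2V/\beta+O(1)$, and $R^{j'}=Nk/2+O(\sqrt N)$ for $j'\notin\{l,l'\}$. The same argument applies with $l$ and $l'$ exchanged. Letting $N$, then $\tau_0$, then $L_1$ tend to infinity gives
$$
u_l\to w,\qquad u_{l'}\to1-w,\qquad u_j\to0\quad(j\notin\{l,l'\}).
$$

**Step 5: proof of (ii).** The probability measures $e^{-Nh_A(s)}\mathrm ds/\eta_N(A)$ concentrate at $s_A$. By (12), only times near $s_A$ contribute to (8).

In the inner integral, use the coordinates $(U,V)$ and the component of $v$ orthogonal to $\delta x,\delta y$. That component is an independent Gaussian with bounded variance. By (9)–(11), after division by $e^{-Nh_A(s)}$ the integrand is dominated by a multiple of $(1+|V|)e^{-|U|-|V|}$. At each fixed $(U,V)$, the Gaussian density is asymptotic to (11), and
$$
N^{-1}\,\delta y\cdot\nabla(1/\tilde S)\to\beta_A\,\partial_V(1/S).
$$
The term from $\nabla\gamma_s$ is smaller by a factor of order $1/N$.

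We apply dominated convergence, Step 4 and the identity $\int\partial_V(1/S)\,\mathrm dV=0$. The ratio $T^{j;ll'}_{ii'}/\eta_N(A)$ then tends to $\Psi_A(F,B)$ if $j=l$, to $\Psi_A(B,F)$ if $j=l'$, and to $0$ otherwise. This holds along every sequence $p_N\to p$, so the convergence is locally uniform and the limits are continuous. Summing over $\{l,l'\}$ proves (ii). ∎

### A.3 Proof of Lemma 6

The function $\psi(A)=8\min h_A$ is concave on $(0,\infty)$, hence continuous. Each minimizer $s$ gives a supergradient $1/s$, so all but countably many $A$ are regular. At a minimizer,
$$
A=4s\,k(s)k'(s)-2k(s)^2. \tag{14}
$$
Thus $A\mapsto s_A$ is injective on the regular values. It is also continuous there, by uniqueness of the minimizer.

Suppose the lemma fails. Then $\beta_A$ is nondecreasing on the regular values, and each increase multiplies it by at least $2$. Since $\beta_A\in[\lambda,1/\lambda]$, finitely many points cut $(0,\infty)$ into open intervals on each of which $\beta_A$ equals a constant $\bar\beta$.

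In such an interval, each $s_A$ is a limit of distinct points where $k(s)=\bar\beta s$. Hence $k'(s_A)=\bar\beta$. Now (14) gives $A=2\bar\beta^2s_A^2$, and so $\psi(A)=2\bar\beta\sqrt{2A}$. Continuity of $\psi$ forces the same $\bar\beta$ on all the intervals. The points $s_A=\sqrt{A/2}/\bar\beta$ are then dense in $(0,\infty)$, so $k$ is linear. This contradicts the assumption. ∎

## B Proofs for the Construction

### B.1 Proof of Proposition 7

Constants are independent of $\theta$, $\omega$ and $g$. We will choose the total mass of the sites to be at most $\varepsilon\theta^Q/8$. By (6), each hub then holds at least half of the mass of every column within its rail. Set $\zeta=0$ at both hubs.

**One rung.** Since $\sum_lg_l=1$, each conversion $a\to b$ in Table 2 has rate $\sqrt{g_a/(K\cdot g)}$ for a positive vector $K$. The entries of $K$ are comparable to fixed powers of $\theta$. For the corresponding rung $(i,i')$, take
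$$
e^{\beta_0\zeta_{ij}}=K_j,\qquad e^{\beta_0\zeta_{i'j}}=L_j/\nu_j,\qquad L_j=\theta^{-P\kappa_j},\qquad \mu_i=\mu_{i'} .
$$
Here $(\kappa_a,\kappa_b)=(2,1)$ if $r>1$ and $(1,2)$ if $r<1$. All other $\kappa_j$ vanish, and the exponent $P$ is chosen below.

The product form of $p^\star(g)$ and the bounds on the hubs give
$$
p^\star_{ij}\asymp\mu_i\frac{K_jg_j}{K\cdot g},\qquad p^\star_{i'l}\asymp\mu_i\frac{L_l}{\sum_jL_j},
$$
with constants depending only on $\varepsilon$. Substituting in (4),
$$
F^{jl}_{ii'}\asymp\mu_i\Lambda_{jl}\sqrt{\frac{g_j}{K\cdot g}},\qquad
\Lambda_{jl}=\Big(\frac{K_j}{\sum_{j'}L_{j'}}\Big)^{1/2}\Big(\frac{K_l\nu_l}{K_j\nu_j}\Big)^{r/4}L_j^{r/4}L_l^{(2-r)/4}. \tag{15}
$$

The numbers $r$ and $2-r$ are positive and distinct. So $(a,b)$ is the unique maximizer of $r\kappa_j+(2-r)\kappa_l$ over ordered pairs $j\ne l$. This is where the non-Markov hypothesis is used. Set $\mu_i=\omega/\Lambda_{ab}$. For $P$ large, independent of $\theta$, and for $\theta$ small, every rung satisfies
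$$
F^{ab}_{ii'}\asymp\omega\sqrt{\frac{g_a}{K\cdot g}},\qquad F^{jl}_{ii'}\le\omega\theta^2\quad\text{for }(j,l)\ne(a,b). \tag{16}
$$

**Remaining parameters.** By (15), there is $Q_0\ge1$, independent of $Q$, $\theta$ and $\omega$, such that for small $\theta$
$$
\theta^{Q_0}\sqrt{g_j}\le F^{jl}_{ii'}/\omega\le\theta^{-Q_0}\sqrt{g_j} \tag{17}
$$
for all rungs and all $j\ne l$. Take $Q=6Q_0$. Given $\theta$, take $\omega$ so small that the sites have total mass at most $\varepsilon\theta^Q/8$.

On $\mathcal G$, the logarithm in (5) is $O(\log(1/\theta))$ by (17). Hence (5) and (16) give
$$
\varphi(p^\star(g))=\sum_{a\to b}R_{a\to b}(g)\,(e_b-e_a)+O(\theta).
$$
The ratio of $R_{a\to b}$ to its rate in Table 2 lies between a positive constant and a constant times $\log(1/\theta)$. These factors are absorbed by the powers $\theta^{\pm0.1}$ in the rules, so it suffices to compare the rates in the table.

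**The rules.** On $\mathcal G$ we have $\sqrt{g_+}+\sqrt{g_-}\asymp1$. The total production rate of signal $j$ is therefore comparable to $(\theta+\theta^{-1}g_j+\theta^{-4}g_{j-1})^{-1/2}$. Its removal rate is at most $1$, and at least $2^{-1/2}$ when $g_j\ge\theta^5$.

The upper bound on removal gives (R1). Under either hypothesis of (R2), production is $O(\theta^{1/4})$ and removal is at least $2^{-1/2}$. Under the hypothesis of (R3), production is $\gtrsim\theta^{-1/2}$.

Under the first hypothesis of (R4), the conversion $+\to-$ has rate at least $\theta^{-3}/\sqrt2$, while the conversions into $+$ have total rate $O(\theta^{-5/2})$. The second case is the same.

For (R5), suppose $g_l\le2\theta^Q$. By (5) and (17), every negative term of $\varphi_l$ is $O(\theta^{2Q_0}\log(1/\theta))$. Some column $j$ has $g_j\ge1/m$, and on any rung the pair $\{j,l\}$ contributes $\gtrsim\theta^{Q_0}$. Thus $\varphi_l>0$. ∎

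### B.2 Proof of Proposition 8

All data of Proposition 7 are now fixed, and constants may depend on them. We consider couplings with $g(p)\in\mathcal G$, whose hub entries are bounded below.

On any compact set of positive matrices, Proposition 5 and the geometry of the ladder show that a step $p\to p'$ of an approximate orbit satisfies
$$
p'-p=\eta_0\big(f(p)+o(1)\big),\qquad g(p')-g(p)=\Delta\big(\varphi(p)+o(1)\big). \tag{18}
$$
Here
$$
f_{ij}=-\sum_{i'}\sum_{l\ne j}\Psi_{A_0}(F^{jl}_{ii'},F^{lj}_{ii'}),
$$
with $i'$ ranging over the neighbours of $i$ on its rail. In the second identity of (18), all terms $T^j_{ii'}$ within a rail cancel exactly, by antisymmetry.

**Entries stay positive.** Let $\mathrm{dep}(i)\ge1$ be the number of rail edges between site $i$ and its hub. For small $\delta>0$, consider the compact set
$$
\mathcal L=\{p:\ g(p)\in\mathcal G,\ \ p_{ij}\ge\delta^{\mathrm{dep}(i)}\text{ for all sites }i\text{ and all }j\}.
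$$
Suppose $p\in\mathcal L$ and $p_{ij}\le2\delta^{\mathrm{dep}(i)}$. The constants in this paragraph do not depend on $\delta$. By (5), the negative terms of $f_{ij}$ are $O(\delta^{\mathrm{dep}(i)/2}\log(1/\delta))$. Choose $l$ with $p_{il}\ge\mu_i/m$, and let $i'$ be the neighbour of $i$ towards the hub. The swap consuming $(i,l)$ and $(i',j)$ contributes $\gtrsim\delta^{(\mathrm{dep}(i)-1)/2}$. Hence $f_{ij}>0$ when $\delta$ is small.

Fix such a $\delta$, small enough that $\mu\otimes\nu$ and all $p^\star(g)$ satisfy the lower bounds defining $\mathcal L$ strictly. By (18) and compactness, for large $N$ a step from $\mathcal L$ stays in $\mathcal L$, provided $g(p')\in\mathcal G$.

**The rails equilibrate.** From (4),
$$
\nabla\mathcal F\cdot f=-2\sum_{\text{rail edges }\{i,i'\}}\ \sum_{\{j,l\}}\Psi_{A_0}(F^{jl}_{ii'},F^{lj}_{ii'})\,\log\frac{F^{jl}_{ii'}}{F^{lj}_{ii'}}\le0 .
$$
Equality forces the product form on each rail, that is, $p=p^\star(g(p))$. Since $\mathcal F^\star$ is Lipschitz and $\eta_1=o(\eta_0)$, any step within $\mathcal L$ satisfies
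$$
H(p')-H(p)=\eta_0\big(\nabla\mathcal F(p)\cdot f(p)+o(1)\big). \tag{19}
$$

The rules are finitely many strict inequalities on compact sets. They therefore remain true if $\varphi(p^\star(g))$ is perturbed by any vector of norm at most some $\delta_1>0$. The function $H$ is continuous and vanishes only at the matrices $p^\star(g)$. So we can choose $\bar H$ such that $\mathcal K\subset\mathcal L$ and
$$
|\varphi(p)-\varphi(p^\star(g(p)))|\le\delta_1/2\quad\text{on }\mathcal K.
$$
By (19), there is $c_3>0$ such that, for large $N$, a step within $\mathcal L$ from a point with $H\ge\bar H/2$ decreases $H$ by at least $c_3\eta_0$.

**Proof of (i).** Let $p\in\mathcal K$. By (18), the slope $(g(p')-g(p))/\Delta$ obeys the rules at $g(p)$, and the step has size $o(1)$. By (R5), coordinates below $2\theta^Q$ increase. By (R2), signals above $\nu_j\ge\theta^{1/2}$ decrease. Hence $g(p')\in\mathcal G$, and so $p'\in\mathcal L$.

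If $H(p)\ge\bar H/2$, then $H$ decreases. Otherwise $H(p')\le\bar H/2+o(1)$. In both cases $p'\in\mathcal K$. By uniform continuity of $\varphi\circ p^\star$, the slope obeys the rules along the whole segment from $g(p)$ to $g(p')$.

**Proof of (ii).** We have $p^0\in\mathcal L$, and $g(p^0)=\nu$ lies in the relative interior of $\mathcal G$. During the first $\lceil H(p^0)/(c_3\eta_0)\rceil$ steps, $g$ moves by $O(\eta_1/\eta_0)=o(1)$. By induction the orbit stays in $\mathcal L$ throughout these steps. The decrease of $H$ forces it to reach $\mathcal K$ by their end. ∎

### B.3 Proof of Lemma 9

We use repeatedly that a Lipschitz function cannot cross a level upward if its derivative is negative almost everywhere above that level.

**(a)** With indices modulo 3, define
$$
\mathcal S_j=\{g_j\le\theta^5,\ \ g_{j+1}\ge\theta^2,\ \ g_{j+2}\ge\theta^2/2\}.
$$
During the first $2\theta^{0.4}$ units of time, (R1) shows that $g_2$ and $g_3$ lose at most $2\theta^{0.3}$. They start above $\theta^{0.2}/2$, so they remain above $\theta^2$. By (R2), $g_1$ falls to $\theta^5$ within this time. Thus the curve enters $\mathcal S_1$.

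Suppose the curve is in $\mathcal S_j$ at time $t_0$. Let $t_1$ be the first later time at which $g_{j+2}=\theta^3$. On $[t_0,t_1]$:

- (R2) keeps $g_j\le\theta^5$, because $g_{j-1}=g_{j+2}\ge\theta^3$;
- (R3) then keeps $g_{j+1}\ge\theta^2$;
- (R2) then makes $g_{j+2}$ decrease at rate at least $\theta^{0.1}$.

So $t_1$ is finite. By (R1), $t_1-t_0\ge\theta^{2.1}/3$.

For a time $\theta^{2.1}/2$ after $t_1$, (R1) keeps $g_{j+1}\ge\theta^2/2$. Within the first $\theta^{2.9}$ of this time, (R2) brings $g_{j+2}$ down to $\theta^5$, and keeps it at most $\theta^5$ for the rest. Within a further $\theta^{2.4}$, (R3) gives $g_j\ge\theta^2$. Since $\theta^{2.9}+\theta^{2.4}<\theta^{2.1}/2$, the curve reaches $\mathcal S_{j+2}$. It therefore visits $\mathcal S_1,\mathcal S_3,\mathcal S_2,\mathcal S_1,\dots$ at times tending to infinity.

For $j=1$, we have $g_1\le\theta^5$ and $g_2\ge\theta^3$ on $[t_0,t_1]$. So (R4) gives $g_+\le\theta$ on $[t_0+\theta^{2.9},t_1]$. For $j=2$, we have $g_2\le\theta^5$ and $g_1\ge\theta^3$, so $g_-\le\theta$ on the corresponding interval. These intervals have length at least $\theta^{2.1}/4$.

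**(b)** Start in $\mathcal B'$. As long as $g_2\ge\theta^3$, (R2) keeps $g_1\le\theta^5$. Then (R3) keeps $g_2\ge\theta^2$ and (R4) keeps $g_+\le\theta$. By continuity $g_2$ never reaches $\theta^3$, so the curve stays in $\mathcal B'$. The case of $\mathcal B$ is symmetric. ∎

### B.4 Proof of Theorem 3

Fix a small $\theta$ and the data of Proposition 7. Then fix $N$ so large that Proposition 8 holds and $\Delta<\theta^{2.1}/4$. The atoms (3) lie in $\mathbb R^d$, because $m+2\le7$.

**Smoothing.** Replace each atom by a $\mathrm C^\infty$ density of the same mass, supported in the closed ball of radius $\varrho$ around it. This defines $\pi_0$ and $\pi_1$. For a coupling $\Pi$ of these measures, let $[\Pi]_{ij}$ be the mass of the product of the balls around $x_i$ and $y_j$. We claim that
$$
\sup_\Pi\big\|[\Phi(\Pi)]-\Phi_N([\Pi])\big\|\to0\qquad\text{as }\varrho\to0 .
$$
Indeed, take any radii tending to zero and any corresponding couplings. Along a subsequence, $[\Pi]$ converges to a matrix $p$, and $\Pi$ converges weakly to the atomic coupling $p$. By Lemma 2, both terms converge to $\Phi_N(p)$.

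Fix $\varrho$ so that the source balls are disjoint, the target balls are disjoint, and the supremum is at most $\eta_1/N$. Then $([\Phi^n(\Pi)])_n$ is an approximate orbit for every coupling $\Pi$.

Let $\mathsf X_+$ and $\mathsf X_-$ be the balls around the lower and upper hubs, and let $\mathsf Y_\pm$ be the balls around $y_\pm$. Suppose that $g=g([\Pi])$ lies in $\mathcal G$ and $g_-\le\theta$. The signals and the sites have total mass $O(\theta^{1/5})$, so
$$
\Pi(\mathsf X_+\times\mathsf Y_+)\ge\alpha-O(\theta^{1/5}),\qquad \Pi(\mathsf X_-\times\mathsf Y_-)\ge\tfrac12-O(\theta^{1/5}).
$$
For small $\theta$, this gives $\Pi(\mathsf E)\ge1-\varepsilon$. In the same way, $g_+\le\theta$ gives $\Pi(\mathsf E')\ge1-\varepsilon$.

**Proof of (a).** Take $m=5$. We have $[\pi_0\otimes\pi_1]=\mu\otimes\nu$. Apply Proposition 8(ii), and then Proposition 8(i) from the step at which the orbit enters $\mathcal K$. Lemma 9(a) applies to the interpolated curve. Each interval it provides is longer than $\Delta$, so it contains an iteration time. Both matchings therefore have mass at least $1-\varepsilon$ infinitely often.

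**Proof of (b).** Take $m=4$. Let $\mathcal C$ be the set of couplings of $\pi_0,\pi_1$ with $g([\Pi])\in\mathcal B$. It is nonempty, convex and weakly compact.

For $\Pi\in\mathcal C$, let $\Pi^\star$ be the coupling with matrix $p^\star(g([\Pi]))$ which is independent within each product of balls. Define
$$
\mathrm R(\Pi)=(1-t)\Pi^\star+t\Pi,\qquad t=\frac{\bar H}{\max\{\bar H,H([\Pi])\}} .
$$
The map $\mathrm R$ is continuous, preserves $g$, and is the identity when $[\Pi]\in\mathcal K$. For fixed $g$, the function $H$ is convex and vanishes at $p^\star(g)$, so $[\mathrm R(\Pi)]\in\mathcal K$.

By Proposition 8(i) and Lemma 9(b), the map $\Phi\circ\mathrm R$ sends $\mathcal C$ into $\{\Pi\in\mathcal C:[\Pi]\in\mathcal K\}$. It is continuous by Lemma 2, so the Schauder–Tychonoff theorem gives a fixed point $\Pi$. Since $[\Pi]\in\mathcal K$, we have $\mathrm R(\Pi)=\Pi$, and hence $\Phi(\Pi)=\Pi$. This fixed point satisfies $g_-\le\theta$, so $\Pi(\mathsf E)\ge1-\varepsilon$. The same argument with $\mathcal B'$ gives $\Pi'$. ∎
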